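# An averaged alternating-direction implicit scheme with near-optimal selection of arbitrarily many shifts for accretive splittings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general alternating-direction implicit (GADI) iteration of Jiang, Su, and Zhang is fast only when its parameters are well chosen, and finding them can cost far more than solving the system. We show that tuning costs only a polylogarithmic multiple of the optimal halving time, however many diagonal shift parameters there are.

Let $A=M+N$ be nonsingular of order $n$, where $M$ and $N$ have positive semidefinite Hermitian parts. Let $\mathrm{IT}^*$ be the worst-case number of GADI steps needed to halve the error in the norm of the iteration, minimized over the relaxation parameter and over all diagonal shift matrices with entries in a given interval of ratio $\Gamma$. A randomized algorithm finds, with high probability, a diagonal shift for which an averaged form of GADI halves the error within $72\,\mathrm{IT}^*$ steps. It uses $\mathrm{IT}^*\operatorname{polylog}(n\Gamma\,\mathrm{IT}^*)$ exact solves with the shifted matrices and their adjoints.

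For a single shift we give a deterministic scheme that tunes while it solves, with an overhead at most doubly logarithmic in $\Gamma$. Finally, we show that for general three-dimensional block stencils, good parameters cannot be predicted from spectra and worst-case iteration counts on small grids.

## 1. Introduction

Many large sparse linear systems have a coefficient matrix that is a sum of two matrices whose shifted systems are easy to solve. We consider

$$Ax=b,\qquad A=M+N\in\mathbb C^{n\times n}.\tag{1.1}$$

Throughout, $A$ is nonsingular and $M,N$ are *accretive*, that is, $M+M^*\ge0$ and $N+N^*\ge0$. This covers the classical directional splittings and the Hermitian and skew-Hermitian splitting (HSS) of a positive definite matrix. Neither commutativity nor normality is assumed.

### 1.1. Background

Alternating-direction implicit (ADI) methods go back to Peaceman and Rachford [21] and Douglas and Rachford [9]. Bai, Golub, and Ng [4] introduced HSS. Jiang, Su, and Zhang [16] placed these methods in the GADI framework, which has a shift $\alpha$ and a relaxation parameter $\omega$. They observed that traversing the parameters is much more expensive than a tuned solve. They therefore predicted $\alpha$ from small systems by Gaussian process regression, and listed multiparameter methods as a subject for further work.

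Several parameters arise when $\alpha I$ is replaced by a diagonal matrix. Widlund [24] studied such scalings of the Peaceman–Rachford method, and Bai and Golub [3] used two shifts for saddle point problems. Giselsson and Boyd [11] select a metric for Douglas–Rachford splitting by optimizing a rate bound that requires strong convexity and smoothness. Adaptive rules appear in [1, 13, 18], and online scaling of splitting methods in [25]. Khodak et al. [17] learn a solver parameter over a sequence of systems.

The closest complexity result that we know concerns a different problem. Jambulapati et al. [15] find a near-optimal diagonal preconditioner for a symmetric positive definite matrix. Up to logarithms, the number of matrix-vector products they use is the cube of the resulting conjugate gradient bound. We know of no earlier method that matches the best diagonal ADI shift at a cost nearly linear in its iteration count.

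### 1.2. Challenges

The first challenge is the number of parameters. With $p$ shifts in an interval of ratio $\Gamma$, even a geometric grid has about $(\log_2\Gamma)^p$ points, and $p$ may equal $n$.

The second challenge is the cost of a bad parameter. A single solve with a poor shift can exceed the entire budget. The tuning must therefore make progress from shifts at which it cannot afford to solve (1.1). It must also follow the true iteration count, since the usual eigenvalue bounds can be far from it.

The third challenge is to decide whether this work can always be moved to small training systems.

### 1.3. Contribution

- **Any number of shifts (Theorem 3.4).** This is the main result. With probability $1-\delta$, we find a diagonal shift at which averaged GADI is within a factor $72$ of the best fixed GADI parameters in a prescribed range. The cost is $O(\mathrm{IT}^*\log^{12}(2n\Gamma\,\mathrm{IT}^*/\delta))$ shifted solves, including adjoint solves, independently of $p$. The proof uses a convex potential whose gradient is cheap even where the iteration is slow.
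- **One shift (Theorems 3.6 and 3.8).** We give a closed formula for a quasi-optimal shift of the averaged scheme. We also give a deterministic scheme without adjoint solves. It gains $L$ binary digits at the rate guaranteed by any fixed pair $(\alpha,\omega)$ in the range, up to a factor $O(\log(2+L^{-1}\log\Gamma))$, with all tuning included.
- **Limits of prediction (Theorem 4.3).** We construct pairs of three-dimensional block stencils, with bounded bandwidth and bounded integer entries, whose matrices are orthogonally similar below some grid size. Above it, their optimal shifts follow different power laws. No computable function of the block size bounds this threshold.

These are complexity results in exact arithmetic. The benchmark is the worst-case halving time with a fixed shift. It does not include cycles of different shifts, Krylov acceleration, or favorable right-hand sides. The constants are not optimized, and we report no numerical experiments.

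### 1.4. Organization and notations

Section 2 relates the GADI iteration count to an angle between two subspaces. Section 3 selects the parameters. Section 4 treats stencil examples, and Section 5 concludes. Three proofs are deferred to Appendix A.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $x^*=A^{-1}b$. The relation $f\asymp g$ means that $f/g$ lies between two positive constants. A *solve* is one application of the inverse of $D+M$, $D+N$, or one of their adjoints, where $D$ is a shift. Our algorithms also use $O(1)$ products with $M,N$ and $O(n)$ other operations per solve.

## 2. Algorithm framework

### 2.1. GADI with diagonal shifts

Partition the unknowns into $p\le n$ groups, and let $E_1,\dots,E_p$ be the corresponding coordinate projectors. Given $0<\underline\alpha\le\overline\alpha$, put $\Gamma=\overline\alpha/\underline\alpha$ and

$$\mathcal D=\Big\{\textstyle\sum_i\alpha_iE_i:\ \underline\alpha\le\alpha_i\le\overline\alpha\Big\}.$$

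For a positive diagonal matrix $D$ and $\omega\in[0,2)$, the GADI iteration is

$$\begin{cases}(D+M)x^{(j+1/2)}=(D-N)x^{(j)}+b,\\ (D+N)x^{(j+1)}=(N-(1-\omega)D)x^{(j)}+(2-\omega)Dx^{(j+1/2)}.\end{cases}\tag{2.1}$$

The case $D=\alpha I$ is the framework of [16]. Write $\tilde X=D^{-1/2}XD^{-1/2}$, and define

$$G=(I+\tilde M)^{-1}\tilde A(I+\tilde N)^{-1},\qquad u=D^{-1/2}(D+N)(x-x^*).$$

Eliminating the half step shows that (2.1) maps $u$ to

$$u-(2-\omega)Gu=\big(\tfrac\omega2I+(1-\tfrac\omega2)T\big)u,$$

where

$$T=I-2G=(I+\tilde M)^{-1}(I-\tilde M)(I-\tilde N)(I+\tilde N)^{-1}.$$

Cayley transforms of accretive matrices are contractions, so $\|T\|\le1$ and $\|G\|\le1$. Define the error and the computable residual by

$$e_D(x)=\|u\|,\qquad r_D(x)=\|Gu\|=\|D^{1/2}(D+M)^{-1}(Ax-b)\|.$$

The number $R(D)=\|G^{-1}\|\ge1$ is the best constant in $e_D\le R(D)\,r_D$.

**Definition 2.1.** $\mathrm{IT}(D,\omega)$ is the least number of steps of (2.1) that halves $e_D$ from every initial vector. We put

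$$\mathrm{IT}^*=\min_{D\in\mathcal D,\ \omega\in[0,2)}\mathrm{IT}(D,\omega).$$

This minimum is finite, because $\|u-Gu\|^2\le\|u\|^2-\|Gu\|^2$.

**Lemma 2.2.** *Let $\pi$ be a polynomial of degree at most $j$ whose coefficients are nonnegative and sum to one. If $\|\pi(T)\|\le\frac12$, then $R(D)\le4j$. In particular, $R(D)\le4\,\mathrm{IT}(D,\omega)$ for every $\omega$.*

*Proof.* Telescoping gives $\|u-T^iu\|\le2i\|Gu\|$. Hence

$$\tfrac12\|u\|\le\|u-\pi(T)u\|\le2j\|Gu\|.\qquad\square$$

### 2.2. Averaged GADI scheme

An *averaged cycle of length $m$* starts from $x^{(0)}=x$, performs $m$ steps of (2.1) with $\omega=0$, and returns

$$\bar x=\frac1{m+1}\sum_{j=0}^mx^{(j)}.$$

Restarted averaging under an error bound is a known device [2]. Part (ii) below is the linear case of an inequality for Halpern's iteration [8].

**Lemma 2.3.** *Let $u,\bar u$ correspond to $x,\bar x$.*

*(i) The cycle multiplies each of $e_D$ and $r_D$ by at most $R(D)/(m+1)$.*

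*(ii) $m\,r_D(\bar x)\le\|\bar u-u\|$.*

*Proof.* Part (i) follows from

$$\frac1{m+1}\sum_{j=0}^mT^j=\frac{G^{-1}(I-T^{m+1})}{2(m+1)},$$

since this matrix commutes with $G$.

For (ii), put $s_j=u-T^ju$. Then $\|s_{m+1}-s_j\|=\|T^js_{m+1-j}\|\le\|s_{m+1-j}\|$. Squaring and summing over $1\le j\le m$ gives

$$m\|s_{m+1}\|^2\le2\operatorname{Re}\Big\langle s_{m+1},\sum_{j=1}^ms_j\Big\rangle=2(m+1)\operatorname{Re}\langle s_{m+1},u-\bar u\rangle .$$

Now use $s_{m+1}=2(m+1)G\bar u$. $\square$

Thus the averaged scheme attains the lower bound of Lemma 2.2 up to a constant. It remains to minimize $R(D)$.

### 2.3. Two subspaces

Consider the $n$-dimensional subspaces of $\mathbb C^{2n}$

$$\mathcal U=\{(D^{1/2}x,\ D^{-1/2}Nx)\},\qquad\mathcal V=\{(D^{1/2}x,\ -D^{-1/2}Mx)\}.$$

They are the graphs of $\tilde N$ and $-\tilde M$, and they intersect trivially because $A$ is nonsingular. The singular value decomposition gives orthonormal bases $a_j$ of $\mathcal U$ and $a_j'$ of $\mathcal V$ with $a_i^*a_j'=\delta_{ij}\cos\vartheta_j$, where $0<\vartheta_j\le\pi/2$. The space is the orthogonal sum of the planes $\operatorname{span}(a_j,a_j')$; see [12]. Define

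$$\kappa(D)=1/\min_j\sin\vartheta_j.$$

**Lemma 2.4.** $\tfrac12R(D)\le\kappa(D)\le R(D)$.

*Proof.* By the decomposition into planes, $\kappa(D)$ is the norm of the projector onto $\mathcal U$ along $\mathcal V$. This projector is

$$\binom I{\tilde N}\tilde A^{-1}\begin{pmatrix}\tilde M&I\end{pmatrix}=\Big[\binom I{\tilde N}(I+\tilde N)^{-1}\Big]\,G^{-1}\,\Big[(I+\tilde M)^{-1}\begin{pmatrix}\tilde M&I\end{pmatrix}\Big].$$

For accretive $X$,

$$\|x\|^2+\|Xx\|^2\le\|x+Xx\|^2\le2(\|x\|^2+\|Xx\|^2).\tag{2.2}$$

Taking $X=\tilde N$ and $X=\tilde M^*$ shows that both bracketed matrices have their $n$ singular values in $[2^{-1/2},1]$. $\square$

Let $P,Q$ be the orthogonal projectors onto $\mathcal U,\mathcal V$, and put

$$Z=P+Q-I,\qquad Y=P-Q.$$

The vectors $w_{\pm j}=(a_j\pm a_j')/\|a_j\pm a_j'\|$ form an orthonormal basis. A computation in each plane gives

$$Zw_i=z_iw_i,\qquad Yw_i=y_iw_{-i},\qquad z_{\pm j}=\pm\cos\vartheta_j,\qquad y_{\pm j}=\sin\vartheta_j.\tag{2.3}$$

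## 3. Parameter selection

### 3.1. A convex potential

Write $D(t)=\sum_ie^{2t_i}E_i$, where $t$ lies in the box $\mathcal B=[\frac12\ln\underline\alpha,\frac12\ln\overline\alpha]^p$. Put

$$\Delta_i=\operatorname{diag}(E_i,-E_i),\qquad\Delta(h)=\sum_ih_i\Delta_i.$$

Replacing $t$ by $t+h$ multiplies both subspaces by $e^{\Delta(h)}$, and $\|\Delta(h)\|=\|h\|_\infty$.

Convexity of norms under such scalings is known [23]. However, evaluating $\kappa$ directly is expensive when $\kappa$ is large. We use instead, for odd $k\ge3$,

$$f(z)=\int_0^z\frac{s^k}{1-s^2}\,ds,\qquad\Psi(t)=\operatorname{tr}f(Z).$$

The denominator is chosen so that the gradient is a polynomial in $Z$. We write $\partial_h$ for the derivative in direction $h$.

**Lemma 3.1.** *Let $\phi(z)=(2+k(1-z^2))z^{k-1}$. Then*

$$\partial_h\Psi=2\operatorname{tr}(\Delta(h)Z^k),\qquad0\le\partial_h^2\Psi\le8\|h\|_\infty^2\operatorname{tr}\phi(Z).$$

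*In particular, $\Psi$ is convex.*

*Proof.* Write $\Delta=\Delta(h)$, and let the columns of $U$ be an orthonormal basis of $\mathcal U$. The projector at $t+sh$ is $e^{s\Delta}U(U^*e^{2s\Delta}U)^{-1}U^*e^{s\Delta}$. Hence

$$\partial_hP=\Delta P+P\Delta-2P\Delta P,$$

and likewise for $Q$. Since $2P\Delta P+2Q\Delta Q=(Z+I)\Delta(Z+I)+Y\Delta Y$, we get

$$\partial_hZ=\Delta-Z\Delta Z-Y\Delta Y.$$

In the basis (2.3), this reads

$$(\partial_hZ)_{ij}=(1-z_iz_j)\Delta_{ij}-y_iy_j\Delta_{-i,-j}.$$

As $k$ is odd,

$$\partial_h\Psi=\sum_if'(z_i)(\partial_hZ)_{ii}=\sum_iz_i^k(\Delta_{ii}-\Delta_{-i,-i})=2\operatorname{tr}(\Delta Z^k).$$

Let $c_{ij}=\sum_{l=0}^{k-1}z_i^lz_j^{k-1-l}$. This is a divided difference of the increasing function $z^k$, so $c_{ij}\ge0$. Also $c_{-i,-j}=c_{ij}$. Differentiating again gives

$$\partial_h^2\Psi=2\Sigma-2\sum_{i,j}c_{ij}y_iy_j\overline{\Delta_{ij}}\,\Delta_{-i,-j},\qquad\Sigma=\sum_{i,j}c_{ij}(1-z_iz_j)|\Delta_{ij}|^2.$$

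We have $y_iy_j\le1-z_iz_j$. By the Cauchy–Schwarz inequality and the symmetry $(i,j)\mapsto(-i,-j)$, the sum containing $y_iy_j$ has modulus at most $\Sigma$. Thus $0\le\partial_h^2\Psi\le4\Sigma$.

Finally, if $|z_i|\ge|z_j|$, then

$$c_{ij}(1-z_iz_j)=c_{ij}(1-z_i^2)+z_i(z_i^k-z_j^k)\le\phi(z_i).$$

Therefore

$$\Sigma\le\sum_{i,j}(\phi(z_i)+\phi(z_j))|\Delta_{ij}|^2\le2\|\Delta\|^2\operatorname{tr}\phi(Z).\qquad\square$$

Let $q$ be the least positive integer with

$$q\ge\ln\Gamma,\q\qquad e^{q/12}\ge80qn.\tag{3.1}$$

Then $100\le q=O(\log(2n\Gamma))$, and $\mathcal B$ has $\ell_\infty$-diameter at most $q$. For an integer $m\ge1$, set

$$k=2qm^2+1,\qquad\eta=ne^{-q/3},\qquad\Phi=\Psi+\eta,\qquad\tau=\operatorname{tr}Z^{k-1}.$$

The smoothness constants in the next lemma do not depend on $m$.

**Lemma 3.2.** *At every $t$, the following hold.*

*(i) $\tau\le4q\Phi$, $\ |\partial_h\ln\Phi|\le8q\|h\|_\infty$, and $\partial_h^2\ln\Phi\le64q^2\|h\|_\infty^2$.*

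*(ii) If $\kappa(D(t))\le m$, then $\Phi\le2\eta$.*

*(iii) If $\tau\le e^{-q/4}$, then $\kappa(D(t))\le\sqrt5\,m$.*

*Proof.* Put $s=k(1-z^2)$. From $f(z)=z^{k+1}\sum_{l\ge0}z^{2l}/(k+1+2l)$ we obtain

$$\frac{z^{k+1}}{2+s}\le f(z)\le\frac{z^{k+1}}s.$$

The lower bound follows from Jensen's inequality with the weights $(1-z^2)z^{2l}$, under which $l$ has mean $z^2/(1-z^2)$. We also have $z^{k-1}\le e^{-s/3}$.

If $s\le q$, then $z^2\ge\frac12$, so $z^{k-1}\le4qf(z)$ and $\phi(z)\le8q^2f(z)$. If $s>q$, then $z^{k-1}\le e^{-q/3}$ and $\phi(z)\le2qe^{-q/3}$. Summing over the $2n$ eigenvalues gives

$$\tau\le4q\Phi,\qquad\operatorname{tr}\phi(Z)\le8q^2\Phi.$$

Part (i) now follows from Lemma 3.1, since $|\partial_h\Psi|\le2\tau\|h\|_\infty$ and $\partial_h^2\ln\Phi\le\partial_h^2\Psi/\Phi$.

In (ii), every eigenvalue has $s\ge k/m^2>2q$. Thus $f(z_i)\le\frac12e^{-q/3}$ and $\Psi\le\eta$.

In (iii), we have $(1-\kappa^{-2})^{qm^2}\le e^{-q/4}$. Hence $1-\kappa^{-2}\le e^{-1/(4m^2)}\le1-1/(5m^2)$. $\square$

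### 3.2. Selection of arbitrarily many shifts

The gradient can be estimated by random probing [14] and Chebyshev approximation. The cost does not depend on $\kappa(D(t))$.

**Lemma 3.3.** *Given $t$, $m$, and $\delta'\in(0,\frac12]$, one can compute $\hat g\in\mathbb R^p$ and $\hat\tau\in\mathbb R$ such that, with probability at least $1-\delta'$,*

$$\|\hat g-\nabla\Psi\|_1\le\frac\Phi{4q},\qquad|\hat\tau-\tau|\le\frac\tau4+\frac{e^{-q/4}}8.\tag{3.2}$$

*The cost is $O\big(mq^5(q+\log m)\log(2n/\delta')\big)$ solves with the shift $D(t)$.*

*Proof.* See Appendix A.1. $\square$

We minimize the potential by conditional gradient steps on $\mathcal B$. Measuring steps in $\ell_\infty$ and logarithmic coordinates is familiar from matrix scaling [6].

**Algorithm 1 (selection of diagonal shifts).** The input is $M,N,\mathcal D$, and $\delta\in(0,\frac12]$. For $m=1,2,4,\dots$ do the following.

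1. Set $k=2qm^2+1$ and $\delta'=\delta/(2m(2048q^5+1))$. Choose any $t\in\mathcal B$.
2. Repeat $2048q^5$ times:
   - Compute $\hat g$ at $t$.
   - Put $v_i=\frac12\ln\underline\alpha$ if $\hat g_i>0$, and $v_i=\frac12\ln\overline\alpha$ otherwise.
   - Replace $t$ by $t+\gamma(v-t)$, where $\gamma=1/(256q^4)$.
3. Compute $\hat\tau$ at $t$. If $\hat\tau\le\frac12e^{-q/4}$, return $D=D(t)$ and $\ell=9m$.

**Theorem 3.4.** *Let $M,N$ be accretive and $A=M+N$ nonsingular. Let $\mathcal D$ be as in Section 2.1, with any $p\le n$. With probability at least $1-\delta$, Algorithm 1 stops after*

$$O\big(\mathrm{IT}^*\log^{12}(2n\Gamma\,\mathrm{IT}^*/\delta)\big)$$

*solves and returns $D\in\mathcal D$ and $\ell\le72\,\mathrm{IT}^*$ with the following property. For every right-hand side and every initial vector, an averaged cycle of length $\ell$ with shift $D$ halves both $e_D$ and $r_D$. The implied constant is absolute.*

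*Proof.* Each estimate uses fresh random vectors. The failure probabilities at level $m$ sum to $\delta/(2m)$. So, with probability at least $1-\delta$, all estimates satisfy (3.2). Assume that they do.

Let $t^*$ minimize $\kappa(D(t))$ on $\mathcal B$, with value $\kappa^*$. Lemmas 2.2 and 2.4 give

$$1\le\kappa^*\le4\,\mathrm{IT}^*.$$

We first show that the algorithm stops at any level $m\ge\kappa^*$ that it reaches. At such a level, $\Phi(t^*)\le2\eta$ by Lemma 3.2(ii).

Suppose that $\Phi(t)\ge4\eta$. The vertex $v$ minimizes $\hat g\cdot v$ on $\mathcal B$, so convexity and (3.2) give

$$\begin{aligned}\nabla\Psi\cdot(v-t)&\le\nabla\Psi\cdot(t^*-t)+(\nabla\Psi-\hat g)\cdot(v-t^*)\\&\le\Phi(t^*)-\Phi(t)+\tfrac14\Phi(t)\le-\tfrac14\Phi(t).\end{aligned}$$

By Taylor's theorem and Lemma 3.2(i), the step changes $\ln\Phi$ by at most

$$-\gamma/4+32q^4\gamma^2=-\gamma/8.$$

If instead $\Phi(t)<4\eta$, the step increases $\ln\Phi$ by at most $8q^2\gamma<\ln\frac54$. Hence $\Phi$ stays at most $5\eta$ once it has fallen below $4\eta$.

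Lemma 3.1 gives $|\partial_h\Psi|\le4n\|h\|_\infty$. At the start of the level we therefore have

$$\Phi\le2\eta+4nq\le e^q\eta.$$

Thus $8q/\gamma=2048q^5$ steps suffice to ensure $\Phi\le5\eta$. Then, by (3.1),

$$\tau\le20q\eta\le\tfrac14e^{-q/4}.$$

So $\hat\tau\le\frac7{16}e^{-q/4}$, and the algorithm stops.

It follows that the last level satisfies $m<2\kappa^*\le8\,\mathrm{IT}^*$. Whatever this level is, the stopping test and (3.2) give $\tau\le\frac56e^{-q/4}$. Lemmas 3.2(iii) and 2.4 then yield

$$R(D)\le2\sqrt5\,m<\ell/2.$$

Lemma 2.3(i) proves the halving property.

A level costs $O\big(mq^{10}(q+\log m)\log(2n/\delta')\big)$ solves. Summing over the levels gives the stated bound. $\square$

**Remark 3.5.** The matrix $(D+M)D^{-1/2}=D^{1/2}(I+\tilde M)$ has condition number at most $\Theta=\sqrt\Gamma\,(1+\|M\|/\underline\alpha)$. Hence the relative Euclidean residual, the stopping criterion of [16], is at most $\varepsilon$ after $\lceil\log_2(\Theta/\varepsilon)\rceil$ cycles.

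If $M$ and $N$ are each tridiagonal after a reordering, as in classical ADI, a solve takes $O(n)$ operations. All $n$ shifts are then tuned in $n\,\mathrm{IT}^*$ operations, up to logarithms.

By Lemma 2.2, the theorem also holds if the benchmark may vary $\omega\in[0,2)$ from step to step and take convex combinations of its iterates.

### 3.3. Selection of a single shift

Let $D=\alpha I$, and write $R(\alpha)$, $e_\alpha$, $r_\alpha$. In this case $R$ has an explicit description.

**Theorem 3.6.** *For every $\alpha>0$, $R(\alpha)$ lies between the maximum and the sum of*

$$\alpha\|A^{-1}\|,\qquad\|A^{-1}M\|,\qquad\|NA^{-1}\|,\qquad\alpha^{-1}\|NA^{-1}M\|.$$

*If $NA^{-1}M\ne0$, the shift*

$$\alpha_*=\big(\|NA^{-1}M\|/\|A^{-1}\|\big)^{1/2}$$

*satisfies $R(\alpha_*)\le16\,\mathrm{IT}(\alpha,\omega)$ for all $\alpha>0$ and $\omega\in[0,2)$.*

*Proof.* We have $G^{-1}=\alpha^{-1}(\alpha I+N)A^{-1}(\alpha I+M)$. Expanding gives the upper bound.

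To isolate each of the four terms, multiply on the left by $\alpha(\alpha I+N)^{-1}$ or $N(\alpha I+N)^{-1}$, and on the right by one of the analogous matrices for $M$. These are contractions by (2.2), which gives the lower bound.

The shift $\alpha_*$ minimizes the maximum. Hence $R(\alpha_*)\le4R(\alpha)$, and Lemma 2.2 applies. $\square$

For example, let $M=N=\operatorname{diag}(1,\Gamma)$. Every scalar shift has $\mathrm{IT}\ge\sqrt\Gamma/8$, whereas $D=M$ gives $T=0$. Several shifts can therefore be much better than one.

The formula for $\alpha_*$ involves $A^{-1}$, but it need not be evaluated. A *probe* at $\alpha$ is an averaged cycle $x\mapsto\bar x$ of length $m$, with displacement $d=\bar x-x$.

- Its *sign* is $+1$ if $\|Nd\|\ge\alpha\|d\|$, and $-1$ otherwise.
- It *succeeds* if $r_\alpha(\bar x)\le\frac12r_\alpha(x)$.
- It *points away from* $\beta$ if its sign is $+1$ and $\beta\le\alpha$, or its sign is $-1$ and $\beta\ge\alpha$.

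Similar ratios guide the adaptive rules in [1, 18]. We show that the sign of a failed probe always indicates where the good shifts lie.

Put $\chi(\alpha,\beta)=\max(\alpha/\beta,\beta/\alpha)^{1/2}$. For accretive $X$, expanding the squares gives

$$\beta^{-1/2}\|(\beta I+X)w\|\le\chi\,\alpha^{-1/2}\|(\alpha I+X)w\|.$$

Apply this to $N$ and, with $\alpha,\beta$ interchanged, to $M$. We obtain

$$e_\beta\le\chi e_\alpha,\qquad r_\beta\le\chi r_\alpha,\qquad R(\beta)\le\chi^2R(\alpha).\tag{3.3}$$

**Lemma 3.7.** *If $m\ge6R(\beta)$ and a probe at $\alpha$ points away from $\beta$, then it succeeds, and*

$$\chi(\alpha,\beta)\,r_\alpha(\bar x)\le3e_\beta(x)/m.$$

*Proof.* Write $R=R(\beta)$. By Lemma 2.3(ii),

$$m\chi r_\alpha(\bar x)\le\chi\alpha^{-1/2}(\alpha\|d\|+\|Nd\|).$$

The right side is at most $2\beta^{-1/2}\|Nd\|$ if the sign is $+1$, and at most $2\beta^{1/2}\|d\|$ if the sign is $-1$. In both cases, (2.2) and (3.3) give

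$$m\chi r_\alpha(\bar x)\le2\beta^{-1/2}\|(\beta I+N)d\|\le2e_\beta(x)+2e_\beta(\bar x)\le2e_\beta(x)+2R\chi r_\alpha(\bar x).$$

Since $m-2R\ge2m/3$, the stated inequality follows. Success follows from $e_\beta(x)\le R\chi r_\alpha(x)$. $\square$

Let $J=\lceil\log_2\Gamma\rceil$ and $\alpha_i=2^i\underline\alpha$ for $0\le i\le J$. Bisection over such a grid was used for stochastic gradient descent in [5].

**Algorithm 2 (self-tuning GADI).** The input is $x^{(0)}$ and an integer $L\ge1$. For $m=1,2,4,\dots$ run the following stage, with probes of length $m$.

1. Give the indices $-1$ and $J+1$ the signs $+1$ and $-1$. Probing from $x^{(0)}$, bisect to find consecutive indices whose signs are $+1,-1$ in this order. Among those that lie on the grid, take the probe with the smaller final residual. Let $i$ be its index and $x$ its output.
2. Repeat $L$ times, always probing from the current $x$:
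   - Probe at $i$. If the probe succeeds, accept its output and end the round.
   - Otherwise let $s$ be its sign. Abandon the stage if $i$ has already moved in direction $-s$ in step 2.
   - Call an index *blocked* if it lies on the grid and its probe fails with sign $s$. Test $i+s,i+2s,i+4s,\dots$ until one is not blocked. Then bisect to find an unblocked $j$ with $j-s$ blocked.
   - If $j$ lies on the grid and its probe succeeds, accept its output and set $i=j$. Otherwise abandon the stage.
3. Report $x$.

**Theorem 3.8.** *Let $M,N$ be accretive and $A$ nonsingular. For every $\beta\in[\underline\alpha,\overline\alpha]$, each stage with $m\ge9R(\beta)$ is completed and reports a vector $x$ with*

$$e_\beta(x)\le2^{1/2-L}e_\beta(x^{(0)}),\qquad r_\beta(x)\le2^{1/2-L}r_\beta(x^{(0)}).$$

*For every $\omega\in[0,2)$, the total number of solves through the first such stage is*

$$O\big(\mathrm{IT}(\beta,\omega)\,L\log(2+J/L)\big).$$

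*Proof.* Some grid point is within a factor $\sqrt2$ of $\beta$. By (3.3), it suffices to obtain the factor $2^{-L}$ when $\beta$ is a grid point and $m\ge6R(\beta)$.

Track the quantity $V=\chi(\alpha_i,\beta)\,r_{\alpha_i}(x)$. One of the two final indices in step 1 lies on the grid and has a probe pointing away from $\beta$. The values of $\chi$ at adjacent indices differ by a factor $\sqrt2$. So Lemma 3.7 gives

$$V\le3\sqrt2\,e_\beta(x^{(0)})/m\le e_\beta(x^{(0)})/R(\beta).$$

In step 2, a failure with sign $s$ means that $\beta$ lies strictly on side $s$ of the probed shift. Since $j-s$ is blocked, $j$ lies on the grid, and $\alpha_j$ is between $\alpha_i$ and $\beta$, possibly equal to $\beta$. The probe at $j$ cannot fail with sign $s$, because $j$ is unblocked. It cannot fail with sign $-s$, by Lemma 3.7.

Hence the index moves monotonically toward $\beta$, and the stage is not abandoned. A move does not increase $V$, by (3.3) and the identity

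$$\chi(\alpha_j,\beta)\chi(\alpha_i,\alpha_j)=\chi(\alpha_i,\beta).$$

Each accepted probe halves $V$. At the end,

$$r_\beta(x)\le V\le2^{-L}e_\beta(x^{(0)})/R(\beta).$$

Both estimates now follow from $e_\beta\le R(\beta)r_\beta$.

It remains to count the probes in an arbitrary stage. Step 1 uses at most $\lceil\log_2(J+2)\rceil$. A round whose search ends at distance $d\ge0$ uses at most $3+2\log_2(1+d)$. The searches all run in one direction, so these distances sum to at most $J+1$. By concavity, a stage uses $O(L\log(2+J/L))$ probes.

Each probe costs $O(m)$ solves. The first admissible level has $m<18R(\beta)\le72\,\mathrm{IT}(\beta,\omega)$. Summing over the levels completes the proof. $\square$

**Remark 3.9.** In these stages, the relative Euclidean residual is at most $2^{1/2-L}(1+\|M\|/\underline\alpha)$. One can choose $L$ to make this smaller than the tolerance, and stop at the first reported vector that passes the residual test.

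## 4. Examples

We now ask whether the scalar shift of (2.1) can always be predicted from small grids. In this section and in Appendix A.3, $n$ denotes the number of grid points in each direction.

A *stencil* is a Laurent polynomial $a(\zeta)=\sum_ja_j\zeta^j$ in $d$ variables with square matrix coefficients. It generates

$$\mathcal T_n(a)=(a_{i-j})_{i,j\in\{0,\dots,n-1\}^d}.$$

We use the HSS splitting, and write $\mathrm{IT}_{\rm opt}$ for the minimum of $\mathrm{IT}(\alpha,\omega)$ over all $\alpha>0$ and $\omega\in[0,2)$.

**Lemma 4.1.** *Let $S$ be real skew-symmetric with least singular value $\sigma\le1\le\|S\|$. Let $K$ be symmetric positive definite with least eigenvalue $\lambda$ and $\|K\|\ge1$. For $M=I\otimes K$ and $N=S\otimes I$, put $\hat\alpha=\max(\lambda^{1/2},\sigma^{2/3})$. Then*

$$\mathrm{IT}(\hat\alpha,1)\le\frac{13\|K\|}{\hat\alpha},\qquad\mathrm{IT}(\alpha,\omega)\ge\frac1{16\hat\alpha}\max\Big(\frac\alpha{\hat\alpha},\frac{\hat\alpha}\alpha\Big)\quad\text{for all }\alpha,\omega.$$

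*Proof.* See Appendix A.2. $\square$

We take $K=\mathcal T_n((2-\zeta-\zeta^{-1})^\mu)$ for a positive integer $\mu$. Then $1\le\|K\|\le4^\mu$, and $\lambda\asymp n^{-2\mu}$ by [20].

### 4.1. A scalar stencil

**Example 4.2.** Let

$$a=\zeta_1-\zeta_1^{-1}+\zeta_2^2\zeta_3-\zeta_2^{-2}\zeta_3^{-1}+(2-\zeta_4-\zeta_4^{-1})^3.$$

For large $n$, every optimal shift for $\mathcal T_n(a)$ has order $n^{-2}$ if $n+1$ is prime, and order $n^{-3}$ otherwise.

To see this, split the second and third coordinates into lines of direction $(2,1)$. Their lengths are exactly the integers $1\le l\le\lceil n/2\rceil$. The skew-symmetric part therefore has singular values

$$2\Big|\cos\frac{\pi j}{n+1}-\cos\frac{\pi j'}{l+1}\Big|,\qquad1\le j\le n,\quad1\le j'\le l.$$

If $n+1$ is composite, taking $l+1$ to be its least prime factor gives $\sigma=0$.

If $n+1$ is prime, the two angles differ by at least $\pi(n+1)^{-2}$, and both stay at least $\pi/(n+1)$ away from $0$ and $\pi$. Hence $\sigma\ge8(n+1)^{-3}$. The choice $j=2$, $j'=1$, $l+1=n/2$ shows that $\sigma\asymp n^{-3}$. Lemma 4.1 gives the claim.

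### 4.2. Three-dimensional block stencils

The next construction encodes a computation in a stencil. Gamarnik [10] encoded counter machines in random walks on an orthant. Changes of behavior at uncomputable system sizes are known for quantum spin systems [7].

**Theorem 4.3.** *Fix an integer $\mu\ge2$. From each two-counter machine one can compute two three-dimensional stencils $a^\pm$ of a common block size $\nu$. Their bandwidths and integer entries are bounded in terms of $\mu$, and all $A_n^\pm=\mathcal T_n(a^\pm)$ are normal with positive definite Hermitian part. There is a threshold $n_0$, finite exactly when the machine halts and then larger than its halting time, such that:*

*(i) For $n<n_0$, the matrices $A_n^+$ and $A_n^-$ are orthogonally similar.*

*(ii) For $n\ge n_0$, every pair $(\alpha,\omega)$ satisfies*

$$\mathrm{IT}(\alpha,\omega)\ge c_\mu\,\nu^{-1/2}n^{\mu/2-2/3}\,\mathrm{IT}_{\rm opt}$$

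*for at least one of the two matrices, where $c_\mu>0$ depends only on $\mu$.*

*Proof.* See Appendix A.3. $\square$

**Remark 4.4.** Halting from empty counters is undecidable [19], so no computable function of $\nu$ bounds the finite values of $n_0$.

Consider a predictor that sees only invariants of orthogonal similarity on training grids up to a size computable from $\nu$. Such invariants include spectra, worst-case iteration counts, and optimal parameters. For some halting machine, the predictor receives identical data from $a^+$ and $a^-$. On one of them it then loses a factor of order at least $n^{\mu/2-2/3}$ for infinitely many $n$.

This does not conflict with the success of regression on the particular families in [16].

## 5. Conclusions

For accretive splittings, the best fixed diagonal GADI shift in a given range can be matched, up to a constant in worst-case halving time, by an averaged scheme. A suitable shift can be found with high probability for a polylogarithmic multiple of that halving time, even with one parameter per unknown. A single shift can be tuned deterministically during the solve. For general block stencils, spectral data from small grids give no comparable guarantee.

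Several questions remain. The first is to reduce the logarithmic power in Theorem 3.4 to a practical size. The second is to avoid adjoint solves when there are many shifts. The third is to extend Theorem 3.4 to inexact inner iterations and to nonlinear monotone splittings.

## Appendix A. Proofs

### A.1. Proof of Lemma 3.3

Let $\xi$ be uniform on $\{\pm1\}^{2n}$. Put $w=Z^{(k-1)/2}\xi$ and $w'=Zw$, and define

$$X_0=\|w\|^2,\qquad X_i=2\operatorname{Re}(w'^*\Delta_iw)\quad(1\le i\le p).$$

Then $\mathbb EX_0=\tau$, and $\mathbb EX_i=\partial\Psi/\partial t_i$ by Lemma 3.1. Moreover,

$$|X_i|\le\|\Delta_iw\|^2+\|\Delta_iw'\|^2.$$

Let $\mu_i$ be the mean of the right side. Since $\sum_i\Delta_i^2=I$, Lemma 3.2(i) gives

$$\sum_i\mu_i\le2\tau\le8q\Phi.$$

For a real positive semidefinite matrix $B$, we have

$$\mathbb E(\xi^TB\xi)^2\le(\operatorname{tr}B)^2+2\operatorname{tr}B^2\le3(\operatorname{tr}B)^2.$$

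The same bound holds for Hermitian $B\ge0$, by taking its real part. Thus $\mathbb EX_i^2\le3\mu_i^2$ and $\mathbb EX_0^2\le3\tau^2$.

Average $O(q^4)$ independent samples. By Chebyshev's inequality, each coordinate has error at most $\mu_i/(64q^2)$, or $\tau/4$ for $X_0$, with probability at least $3/4$. Take coordinatewise medians of $O(\log(2n/\delta'))$ such averages. By Hoeffding's inequality and a union bound, all these error bounds hold with probability at least $1-\delta'$. The gradient then has $\ell_1$-error at most $\Phi/(8q)$.

It is enough to compute $w,w'$ with error at most $e^{-q}\|\xi\|$. Each sample, and hence each median, then changes by at most $12ne^{-q}$. By (3.1),

$$12n^2e^{-q}\le\eta/(8q),\qquad12ne^{-q}\le e^{-q/4}/8.$$

So (3.2) holds.

We now compute $w,w'$ to this accuracy. Put $J_N=(I+\tilde N)^{-1}$ and $F=\binom{J_N}{I-J_N}$. By (2.2), $FF^*$ has its spectrum in $[\frac12,1]$ on $\mathcal U$ and vanishes on $\mathcal U^\perp$. Therefore

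$$P_r=I-(I-FF^*)^r$$

satisfies $0\le P_r\le I$ and $\|P_r-P\|\le2^{-r}$. Applying it costs $2r$ solves. Define $Q_r$ in the same way from $\binom{J_M}{J_M-I}$, where $J_M=(I+\tilde M)^{-1}$.

The matrix $Z_r=P_r+Q_r-I$ is a Hermitian contraction. For a suitable $r=O(q+\log m)$ and all $j\le k$,

$$\|Z_r^j-Z^j\|\le k2^{1-r}\le\tfrac12e^{-q}.$$

Truncating the Chebyshev expansion of $z^j$ at degree $d$ gives error at most $2e^{-d^2/(2j)}$ on $[-1,1]$; see [22, Chapter 3]. Degree $d=O(\sqrt{kq})=O(mq)$ therefore gives error at most $\frac12e^{-q}$.

We evaluate these polynomials at $Z_r$ by the three-term recurrence, for $j=(k\pm1)/2$. A sample costs $O(mq(q+\log m))$ solves, and there are $O(q^4\log(2n/\delta'))$ samples. $\square$

### A.2. Proof of Lemma 4.1

The matrices $M,N$ are normal and commute, so the iteration matrix is normal. Let $\rho$ be its spectral radius, and put $\theta=1-\omega/2$. Each pair of eigenvalues $\alpha x$ of $K$ and $\mathrm i\alpha y$ of $S$ gives the eigenvalue

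$$g=1-\theta+\theta\,\frac{1-x}{1+x}\cdot\frac{1-\mathrm iy}{1+\mathrm iy}.$$

Direct computation gives

$$1-|g|^2=\frac{4\theta x}{(1+x)^2}+\frac{4\theta(1-\theta)(x^2+y^2)}{(1+x)^2(1+y^2)}.$$

Define

$$\psi(x,y)=\frac x{(1+x)^2}+\frac{x^2+y^2}{(1+x)^2(1+y^2)}.$$

Then $1-\rho^2\le4\min\psi$ for every $\omega$, and $1-\rho^2\ge\min\psi$ for $\omega=1$. In particular, Bernoulli's inequality gives $\mathrm{IT}\ge1/(8\min\psi)$.

We have $\psi(x,y)\le x+y^2$ and $\psi(1/x,1/y)=\psi(x,y)$. The eigenvalues of largest modulus give $\min\psi\le\alpha+\alpha^2$. Together with $\mathrm{IT}\ge1$, this yields $\mathrm{IT}\ge1/(16\alpha)$. For $\alpha\ge\hat\alpha$, those of smallest modulus give

$$\min\psi\le\lambda/\alpha+\sigma^2/\alpha^2\le2\hat\alpha^2/\alpha.$$

This proves the lower bound.

Now take $\alpha=\hat\alpha$, and note that $\hat\alpha\le\|K\|$. If $x\le1$, then $\psi\ge\frac18\min(1,x+y^2)\ge\frac18\min(1,\hat\alpha)$. If $x\ge1$, then $\psi\ge1/(4x)$. Hence $\min\psi\ge\hat\alpha/(8\|K\|)$, and

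$$\mathrm{IT}(\hat\alpha,1)\le\lceil8\|K\|\ln4/\hat\alpha\rceil\le13\|K\|/\hat\alpha.\qquad\square$$

### A.3. Proof of Theorem 4.3

*Step 1: an automaton.* Each machine step changes at most one counter by one. Encode the counters $c_1,c_2$ after $j$ steps by $w=2^{c_1}3^{c_2}5^j$. A step multiplies $w$ by a reduced fraction

$$a/c\in\{5,10,15,5/2,5/3\},\qquad c\mid w.$$

This fraction and the next instruction depend only on the current instruction and on $w\bmod6$.

We simulate the machine by a finite automaton walking on $\{0,\dots,n-1\}^2$. It stops whenever a move would leave the grid. Its start state, which is never re-entered, moves by $(1,0)$ and enters phase I.

- In phase I, it moves by $(-1,1)$ until $x_1=0$, counting the moves modulo $6$. It then enters the final state if the instruction is "halt", and phase II otherwise.
- In phase II, it moves by $(a,-c)$ until $x_2=0$, and then enters phase I with the next instruction.
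- In the final state, it keeps moving by $(0,-1)$.

In either phase it stops at the origin.

No configuration lies on a cycle. Indeed, phase II moves increase $x_1+x_2$, while phase I moves preserve this sum and decrease $x_1$. The two phase changes cannot occur at the same point, and the final state only moves downward.

Let $s$ and $f$ be the start and final states at the origin. The run from $s$ reaches $f$ exactly when the machine halts and $n$ exceeds the last value of $w$. This defines $n_0$.

*Step 2: two matrices.* Let $U$ send the basis vector $\mathbf e_c$ of each configuration to that of its successor, or to zero if there is none. Then $U$ is nilpotent, and $W=(I-U)^{-1}$ has entries $0$ and $1$. Put

$$U^\pm=U\pm\mathbf e_s\mathbf e_f^T,\qquad g=\mathbf e_f^TW\mathbf e_s.$$

Thus $g=1$ exactly when $n\ge n_0$. By the Sherman–Morrison formula, $I-U^+$ is singular when $g=1$, whereas

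$$(I-U^-)^{-1}=W-\frac{W\mathbf e_s\mathbf e_f^TW}{1+g}$$

always exists and has entries of modulus at most $2$.

Let $\Omega$ be diagonal, with entry $-1$ at the configurations that lead to $f$, including $f$, and $+1$ elsewhere. Then $\Omega U\Omega=U$. If $n<n_0$, we also have $\Omega U^+\Omega=U^-$.

*Step 3: Toeplitz form.* A transition depends on the position only through which coordinates vanish. The indicator of such a pattern is a signed sum of at most four indicators $\mathbf 1[x\ge j]$, with $j\in\{0,1\}^2$. A move by $d$ subject to $x\ge j$ is the product $\mathcal T_n(\zeta^{d+j})\mathcal T_n(\zeta^{-j})$.

Introduce one auxiliary component for each resulting term, including those of $\mathbf e_s\mathbf e_f^T$. This gives

$$U^\pm=V^\pm X,$$

where $X,V^\pm$ are rectangular block Toeplitz matrices with entries $0,\pm1$ and bandwidth at most $16$. Each row of $X$ and each column of $V^\pm$ has at most one nonzero entry. Hence $X^TX$ and $V^\pm(V^\pm)^T$ are diagonal, and the latter does not depend on the sign. Also $\|X\|=O(1)$ and $\|V^\pm\|=O(\nu^{1/2})$.

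Define

$$B^\pm=\begin{pmatrix}I&-V^\pm\\-X&I\end{pmatrix}\oplus\mathcal T_n((1-\zeta_1)^2),\qquad S^\pm=\begin{pmatrix}0&B^\pm\\-(B^\pm)^T&0\end{pmatrix},$$

and $A_n^\pm=S^\pm\otimes I+I\otimes K$. After a reordering, these matrices are generated by stencils of the required kind. They are normal, with Hermitian part $I\otimes K>0$.

*Step 4: part (i).* For $n<n_0$, the matrices

$$\big[X\ \ (V^+)^T\big]\qquad\text{and}\qquad\big[X\Omega\ \ (V^-)^T\Omega\big]$$

have the same Gram matrix. So some orthogonal matrix $O$ maps the first to the second. Conjugation by $\operatorname{diag}(\Omega,O,I)$ takes $B^+$ to $B^-$. This proves (i).

*Step 5: part (ii).* Let $n\ge n_0$, and let $\sigma^\pm$ be the least singular value of $B^\pm$. The first summand of $B^\pm$ has Schur complement $I-U^\pm$, so $\sigma^+=0$.

By Step 2, $\|(I-U^-)^{-1}\|\le2\nu n^2$. Block elimination then bounds the inverse of the first summand of $B^-$ by $O(\nu^{3/2}n^2)$. The second summand is unit triangular, and its inverse has norm at most $n^2$. Therefore

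$$c\,\nu^{-3/2}n^{-2}\le\sigma^-\le1\le\|S^\pm\|.$$

In Lemma 4.1 this gives $\hat\alpha^+\asymp n^{-\mu}$ and $\hat\alpha^-\ge c'\nu^{-1}n^{-4/3}$.

For any $(\alpha,\omega)$, the two ratios $\mathrm{IT}/\mathrm{IT}_{\rm opt}$ are at least constant multiples of $\alpha/\hat\alpha^+$ and $\hat\alpha^-/\alpha$, respectively. Their product is at least $c_\mu^2\nu^{-1}n^{\mu-4/3}$, which proves (ii). $\square$
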